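# The Sample Complexity of Testing Distributional Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for distributional treatment effects are designed for rich outcomes and confounded data, yet the costs of these two difficulties have mostly been studied separately. We determine their joint cost when the covariate takes $d$ values, the outcome takes $k$ values and the propensity score is unknown. To test equality of the two potential outcome distributions against a fixed total variation distance, the necessary and sufficient sample size is of order

$$k^{2/3}+\frac{\sqrt{d(d+k)}}{\log (ed)}.$$

This contains an interaction term, $\sqrt{dk}/\log d$, which is absent from both randomised experiments and inference on means. We also find the dependence on the effect size, up to constants when $d$ and $k$ are polynomially separated and up to a factor $\sqrt{\log d}$ otherwise. The upper bounds use bias-corrected counterfactual mean embeddings with a learned kernel. As a consequence, the distributional null can be polynomially harder to test than Fisher's sharp null, against the same alternatives. When $d=k^{2/3}$, an exact matched permutation test of the sharp null needs order $k^{2/3}$ observations, while every test of the distributional null needs order $k^{5/6}/\log k$.

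## 1 Introduction

We study how many observations are needed to decide whether a treatment changes the distribution of an outcome. Fawkes et al. (2022) approach this question with doubly robust kernel statistics, motivated by structured outcomes such as networks. Their statistics measure the distance between the laws of $Y(1)$ and $Y(0)$. Their test, however, is justified under Fisher's sharp null, which is stronger than equality of these laws. We show that this gap cannot be closed for free, even when exact matching is possible. We make three contributions:

1. We characterise the sample complexity of testing $Y(1)\overset{d}{=}Y(0)$ with discrete covariates and outcomes (Theorem 1). For a fixed effect size the result is sharp for all $d$ and $k$, including the logarithm. It covers both the whole population and the treated population.
2. We show that the lower bound persists in studies which are almost randomised (Theorem 2). A vanishing fraction of confounded units can hide an effect of constant size that an experiment would detect.
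3. We give an exact matched permutation test of the sharp null whose sample size has no interaction term (Theorem 3). This separates the two nulls polynomially, so no recalibration can make that test valid for the distributional null while keeping its power.

### 1.1 Related work

Counterfactual mean embeddings are due to Muandet et al. (2021). Doubly robust tests based on them were developed by Fawkes et al. (2022), Martinez-Taboada et al. (2023) and Luedtke & Chung (2024), and more recently by Zenati & Gretton (2026). In classical asymptotic regimes, studentisation or prepivoting extends a permutation test from a sharp null to a weak one (Chung & Romano, 2013; Cohen & Fogarty, 2022). Our separation limits what such methods can achieve for large outcome spaces.

The closest results concern two special cases. Without confounding the problem is closeness testing, solved by Chan et al. (2014). For binary outcomes, Zeng et al. (2024) prove the lower bound $n^{-1/2}+d/(n\log n)$ for estimating the average treatment effect, and Tan & Syrgkanis (2026) report a matching upper bound. We show that the joint cost can be polynomially larger than the sum of these two costs.

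Our problem is also related to tolerant testing, where the null allows a small distance between two distributions. Canonne et al. (2022) show that a small tolerance can be expensive. Their lower bound does not apply directly here, as our null is an exact equality. Substituting the confounding bias $d/n$ for their tolerance would also give a term $k^{1/3}d^{2/3}/\varepsilon^{4/3}$, which Theorem 1 shows to be unnecessary.

We use several established techniques. Polynomial bias correction and moment matching come from the estimation of functionals of discrete distributions (Jiao et al., 2015; Wu & Yang, 2016). Downweighting frequent outcomes follows Chan et al. (2014) and Diakonikolas & Kane (2016). Downweighting outcomes which may contribute heavily under the null follows Canonne et al. (2022).

## 2 Background and Notation

### 2.1 Causal Set Up

We observe $n$ independent copies of $(X,T,Y)\in[d]\times\{0,1\}\times[k]$, where $d\ge1$ and $k\ge2$. We assume $Y=Y(T)$ and $(Y(0),Y(1))\perp T\mid X$. Write $e(x,t)=P(T=t\mid X=x)$, and let $q_{xt}$ be the law of $Y$ given $X=x,T=t$. These quantities and the law of $X$ are unknown.

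**Targets and overlap.** Fix $\eta\in(0,1/3]$. We consider both targets of Fawkes et al. (2022).

- For the *distributional average treatment effect* (DATE), $P_t$ is the law of $Y(t)$. We assume $e(x,t)\ge\eta$ for both $t$, and set $\kappa=1$.
- For the *distributional effect of treatment on the treated* (DETT), $P_t$ is the law of $Y(t)$ given $T=1$. We assume the one-sided overlap $e(x,0)\ge\eta$, together with $P(T=1)\ge\eta$, and set $\kappa=0$.

In both cases the identified contrast

$$\Delta=\sum_x P(X=x)\{e(x,1)+\kappa e(x,0)\}(q_{x1}-q_{x0})\tag{1}$$

satisfies $\eta\|P_1-P_0\|_1\le\|\Delta\|_1\le\|P_1-P_0\|_1$. All results below hold for either target.

**Definition 1.** The *sample complexity* $n^*(d,k,\varepsilon)$ is the smallest $n$ for which some test of

$$H_0:P_1=P_0\qquad\text{against}\qquad H_1:\|P_1-P_0\|_1\ge\varepsilon$$

has both worst-case error probabilities at most $1/3$.

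We call $H_0$ the *distributional null*. Fisher's *sharp null* is the stronger statement $Y(1)=Y(0)$. We write

$$\Lambda=\log(ed),\qquad n_0=\frac{\sqrt k}{\varepsilon^2}+\frac{k^{2/3}}{\varepsilon^{4/3}},\qquad n_1=\frac{\sqrt{d(d+k)}}{\varepsilon\Lambda}.$$

Chan et al. (2014, Theorem 1) prove that order $n_0$ draws are necessary and sufficient to distinguish $p=q$ from $\|p-q\|_1\ge\varepsilon$, with success probability $2/3$, for unknown distributions $p,q$ on $[k]$. Thus $n_0$ is the sample complexity of a randomised experiment.

Positive constants $c,C$ may depend on $\eta$ and may change between lines. Subscripts indicate further dependence.

### 2.2 Kernel Background

Positive weights $\omega_y$ define a kernel $\ell_\omega(y,y')=\omega_y\mathbb 1\{y=y'\}$. The squared maximum mean discrepancy (MMD) between the counterfactual mean embeddings is then

$$\mathrm{MMD}_\omega^2=\sum_y\omega_y\{P_1(y)-P_0(y)\}^2\ \ge\ \frac{\|P_1-P_0\|_1^2}{\sum_y1/\omega_y}.$$

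We measure effects in $\ell_1$, which is twice total variation, so that the alternative does not depend on the kernel. The kernel is part of the test and is learned from data.

## 3 Optimal Tests of the Distributional Null

Our main result shows that confounding adds $n_1$ observations to the cost of an experiment.

**Theorem 1.** *There is a universal $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) For all $d$ and $k$,*
$$c(n_0+n_1)\le n^*(d,k,\varepsilon)\le C(n_0+\sqrt\Lambda\,n_1).$$

*(ii) If $k\le d^{1-\zeta}$ or $k\ge d^{1+\zeta}$ for some $\zeta\in(0,1)$, then $n^*(d,k,\varepsilon)\le C_\zeta(n_0+n_1)$.*

*(iii) For all $d$ and $k$, with constants depending only on $\varepsilon$ and $\eta$,*
$$n^*(d,k,\varepsilon)\asymp k^{2/3}+\frac{\sqrt{d(d+k)}}{\log(ed)}.$$

With $d$ strata, the product of nuisance errors in a doubly robust embedding is of order $d/n$. One might expect confounding to be harmless once this is smaller than the effect. Theorem 1 shows otherwise. For fixed $\varepsilon$, the experimental sample size $n\asymp k^{2/3}$ suffices if and only if $d\lesssim k^{1/3}\log^2k$, that is,

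$$d/n\lesssim n^{-1/2}\log^2n.$$

A nearly parametric product rate is therefore needed even for an effect of constant size.

### 3.1 The lower bound

**Theorem 2.** *There is a universal $c>0$ with the following property. If*
$$\varepsilon\le c\min\Big\{1,\frac{\sqrt{d(d+k)}}{n\Lambda}\Big\},$$
*then the worst-case type I and type II errors of any test sum to at least $0.9$. This remains true among distributions satisfying*
$$\tfrac13\le e(x,1)\le\tfrac35,\qquad P\big(e(X,1)\ne\tfrac12\big)\le\frac d{n\Lambda}.$$

The construction has one large randomised stratum and fewer than $d$ small strata. Under the null, the effect in each small stratum is cancelled exactly by an opposite effect in the large one. The required cancellation involves the product of a propensity perturbation and an outcome perturbation. Taking finite differences in both perturbations isolates this product. This lets a mixture of exact nulls imitate a real effect spread over order $k$ outcomes. The proof is in Appendix A.1.

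### 3.2 Bias-corrected counterfactual mean embeddings

We split the data into a bounded number of independent batches, each of Poisson size with mean $m$. By Markov's inequality, $n=\lceil Cm\rceil$ observations supply them with probability at least $0.99$. Each quantity defined below uses fresh batches.

Call $i=(x,t)$ a *cell*, and let $i'=(x,1-t)$. The counts $N_{iy}$ in a batch are independent Poisson variables with means $\lambda_{iy}=mP(X=x,T=t,Y=y)$. Put

$$N_i=\sum_yN_{iy},\qquad\lambda_i=\sum_y\lambda_{iy},\qquad\mu_y=\sum_i\lambda_{iy}.$$

With $\beta_{(x,0)}=1$ and $\beta_{(x,1)}=\kappa$, equation (1) and overlap give

$$m\Delta_y=\sum_i(2t-1)w_i\lambda_{iy},\qquad w_i=\beta_{i'}+\beta_i\frac{\lambda_{i'}}{\lambda_i},\qquad\beta_i\lambda_{i'}\le\frac{\lambda_i}\eta.\tag{2}$$

Cells with $\lambda_i=0$ contribute nothing and are omitted. For $L\ge1$ define

$$u_L(j)=\frac{6\,j!\,(-L)^j}{(2j+3)!},\qquad j=0,1,2,\dots$$

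From two batches $N,\tilde N$ we estimate $m\Delta$ by

$$U_y=\sum_i(2t-1)\hat w_i\tilde N_{iy},\qquad\hat w_i=\beta_{i'}+\beta_iN_{i'}\frac{1-u_L(N_i+1)}{N_i+1}.$$

The $\ell_1$ bias of $U$ is at most $Cd/L$. Given independent copies $U^{(1)},U^{(2)}$, our test rejects for large values of

$$S=\sum_y\omega_yU^{(1)}_yU^{(2)}_y.\tag{3}$$

### 3.3 Learning the kernel

A bias which is small in $\ell_1$ can still dominate (3) if it is concentrated on few outcomes. We therefore downweight outcomes which occur in sparse cells.

Put $\tau=\max(1,m/k)$, $\sigma=\sqrt{\tau m}$ and $s=\min(1,k/d)$. Let $I_i$ indicate that cell $i$ is empty in a batch of mean size $m/2$. Compute

$$A_y=1+\frac1\tau\sum_iN_{iy},\qquad R_y=\sum_iI_iN_{iy},\qquad\hat r_y=\sum_iu_L(N_i)\tilde N_{iy}.$$

Let $\tilde R_y$ be computed like $R_y$, with the same indicators $I_i$ and a new batch. We use three kernels:

$$\omega_y^{\rm I}=\frac1{A_y+sR_y},\qquad\omega_y^{\rm II}=\frac1{A_y+sR_y+sL|\hat r_y|},$$

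$$\omega_y^{\rm III}=\frac1{A_y+L+LR_y}+\mathbb 1\{A_y\le L\}\frac{u_{L/A_y}(\tilde R_y)}{A_y}.$$

The third kernel is only required to be positive after averaging over $\tilde R$. Allowing negative weights lets it respond to expected counts as small as $1/L$, which gives the sharp logarithm.

**Proposition 1.** *Fix $\zeta\in(0,1)$ and let $L=\max(1,\zeta\log d/100)$. With a threshold depending only on $m,d,k,\eta,\zeta$, the test based on (3) has both errors at most $0.1$ in each of the following cases.*

*(I) The kernel is $\omega^{\rm I}$ and $m\varepsilon\ge C_\zeta\big(\sqrt{k\sigma}+\sqrt{d(d+k)/L}\big)$.*

*(II) The kernel is $\omega^{\rm II}$, $k\le d^{1-\zeta}$ and $m\varepsilon\ge C_\zeta\big(\sqrt{k\sigma}+d/L\big)$.*

*(III) The kernel is $\omega^{\rm III}$, $\tau^2\le d^{1-\zeta}$ and*
$$m\varepsilon\ge C_\zeta\Big(d/L+\sqrt{\{k+L\min(d,m)\}\{\sigma+d/L^2\}}\Big).$$

We prove this in Appendix A.2 and deduce Theorem 1 in Appendix A.3.

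## 4 Permutation Testing and the Sharp Null

We now keep the alternative $H_1$ but require validity only under the sharp null. As in Fawkes et al. (2022), we train on one part of the data and permute within exactly matched sets.

Use one batch to form $\omega_y=1/A_y$. In each of two further batches, form $M_x=\min(N_{x0},N_{x1})$ treated–control pairs in stratum $x$, without looking at outcomes. Set

$$U_y=\sum_{x:M_x\ge1}\frac{N_{x1}+\kappa N_{x0}}{M_x}\sum_{\text{pairs in }x}\big(\mathbb 1\{Y_{\rm treated}=y\}-\mathbb 1\{Y_{\rm control}=y\}\big),\tag{4}$$

and compute $S$ from (3). Recompute it $B=\lceil1/\alpha\rceil$ times, each time swapping the labels within every pair independently with probability $1/2$. Call the results $S_1,\dots,S_B$, and reject if

$$p=\frac{1+\sum_{b=1}^B\mathbb 1\{S_b\ge S\}}{B+1}\le\alpha.$$

If there are too few observations to fill the batches, set $p=1$.

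**Theorem 3.** *This test has level $\alpha$ under the sharp null for every $n$. For a suitable $m\asymp n$, it has power at least $0.9$ throughout $H_1$ whenever*
$$n\ge C_\alpha(n_0+d/\varepsilon).$$
*Moreover, if the propensity score is known, the distributional null can be tested with $Cn_0$ observations for every $d$.*

Theorems 1–3 give the following separation.

**Corollary 1.** *Fix $\varepsilon\le\varepsilon_0$ and let $d=\lfloor k^{2/3}\rfloor$. The sample complexities against $H_1$ have the following orders.*

| Null | Propensity score | Sample complexity |
|---|---|---|
| Sharp | Unknown | $k^{2/3}$ |
| Distributional | Known | $k^{2/3}$ |
| Distributional | Unknown | $k^{5/6}/\log k$ |

*If $n=o(k^{5/6}/\log k)$ and $k$ is large, every test with power at least $0.9$ throughout $H_1$ rejects some true distributional null with probability at least $0.8$.*

The lower bounds in the first two rows come from the submodel with one randomised stratum. There the two nulls give the same observed distributions.

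## 5 Conclusion

We have found the sample complexity of testing for distributional treatment effects under discrete confounding. The sizes of the covariate and outcome spaces interact through the term $\sqrt{dk}/(\varepsilon\log d)$. This term disappears if the propensity score is known or if the null is sharp, so the choice of null can change the required sample size by a polynomial factor.

When $k=d^{1+o(1)}$ and $\varepsilon\to0$ simultaneously, our bounds can differ by a factor $\sqrt{\log d}$. We have also held the overlap parameter fixed and have not optimised constants.

## A Proofs

### A.1 Proof of Theorem 2

We construct two priors on Poisson intensities. Let $c_0\le1/4$ be a small universal constant, chosen at the end. In this proof the constants $C$ are universal and do not depend on $c_0$. Put $\bar n=n/c_0$ and $\Omega=416\Lambda$.

**Blocks.** There are $J$ blocks, each with two outcomes labelled $+$ and $-$.

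- If $k\ge2d$, let $J=\lfloor k/2\rfloor$ and $j_0=2$. Different blocks use different outcomes.
- If $k<2d$, let $J=d$ and $j_0=1$. All blocks use the same two outcomes.

In both cases $J\ge d$. Define

$$\gamma=\min\Big\{\frac{\bar n}J,\ \frac{(c_0d/J)^{1/j_0}}{e^2\Omega}\Big\},\qquad\xi=e^2\Omega\gamma.$$

Then $\xi\le1/2$ and $J\xi^{j_0}\le c_0d$.

Each block contributes to one common stratum, and may also have a private stratum. We describe it by eight intensities, four for the private stratum followed by four for the common one. Each group is ordered as treated $+$, treated $-$, control $+$, control $-$. For $\vartheta,\varphi\in[-1,1]$ put

$$\mathbf b=\frac{\bar n}J(0,0,0,0;1,1,1,1),\qquad\mathbf h=\frac1{2(1+\kappa)}(0,0,0,0;1,-1,0,0),$$

$$\mathbf v(\vartheta,\varphi)=\big(1+\tfrac\vartheta2,\,1+\tfrac\vartheta2,\,1+\varphi,\,1-\varphi;\ 2+\varphi,\,2-\varphi,\,2,\,2\big)+\vartheta\varphi\,\mathbf h.$$

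Note that $\mathbf v\ge0$ and $\|\mathbf v\|_1\le13$. A *null block* has intensities $\mathbf b+a\mathbf v(\vartheta,\varphi)$ with $a\ge0$. An *effect block* has intensities $\mathbf b\pm\gamma\mathbf h\ge0$. Its sign is uniform if $j_0=2$ and is $+$ if $j_0=1$.

Every block contributes equally to the two arms of the common stratum, so that stratum has propensity exactly $1/2$. Private strata have propensity in $[1/3,3/5]$.

Consider (1) with intensities in place of probabilities. At outcome $+$, the private part of a null block contributes $-a\varphi(1+\kappa+\vartheta/2)$. Its common part contributes $(1+\kappa)a\varphi+a\vartheta\varphi/2$. These cancel, as do the contributions at outcome $-$. An effect block contributes $\gamma/2$ at one outcome and $-\gamma/2$ at the other. Hence, after normalising the intensities to a probability distribution,

$$\|\Delta\|_1=\frac{\gamma\cdot\#\{\text{effect blocks}\}}{\text{total intensity}}.\tag{5}$$

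**Extracting Taylor coefficients.** We work in the complex Banach algebra $\ell_1(\mathbb N_0^8)$ under convolution. For $\mathbf z\in\mathbb C^8$ put

$$D(\mathbf z)=\sum_{l=1}^8z_l(\delta_{\mathbf e_l}-\delta_{\mathbf 0}),\qquad F(\mathbf z)=\exp D(\mathbf z),$$

where $\mathbf e_l$ are the unit vectors. The value of $F(\mathbf z)$ at $(N_1,\dots,N_8)$ is $\prod_le^{-z_l}z_l^{N_l}/N_l!$. So $F(\mathbf z)$ is the product Poisson law when $\mathbf z\ge0$, and in general

$$\|F(\mathbf z)\|_1=\exp\sum_l(|z_l|-\operatorname{Re}z_l).$$

**Lemma 1.** *For each $j\ge1$ there is a real signed measure $\nu_j$ on $[0,\infty)$ such that, for all $\mathbf v\ge0$ with $\|\mathbf v\|_1\le13$,*

$$\int(1+\Omega a)\,d|\nu_j|\le C\Omega^j,\qquad\Big\|\int F(a\mathbf v)\,d\nu_j(a)-\frac{D(\mathbf v)^j}{j!}\Big\|_1\le\frac{C\Omega^j}d.$$

*Proof.* The function $G(z)=F(z^2\mathbf v/\Omega)$ is entire, and $\|G(z)\|_1\le\exp\{26(\operatorname{Im}z)^2/\Omega\}$. Let

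$$\chi(w)=\Big(\frac{\sin(w/8)}{w/8}\Big)^4,\qquad\Phi(w)=\frac{\sin w}{\pi w}\chi(w).$$

We claim that for $|z|=1$,

$$\Big\|\int_{\mathbb R}G(x)\Phi(x-z)\,dx-G(z)\Big\|_1\le C/d.\tag{6}$$

Shift the contour to $\operatorname{Im}x=-4\Lambda$. With $w=x-z$, write $\sin w=(e^{\mathrm iw}-e^{-\mathrm iw})/(2\mathrm i)$. Move the part containing $e^{\mathrm iw}$ to $\operatorname{Im}x=4\Lambda$. The pole at $x=z$ contributes exactly $G(z)$. Both shifts are valid because the integrands are $O(|x|^{-5})$ on horizontal strips.

On the two final lines we have $\|G\|_1\le e^\Lambda$ and $|\operatorname{Im}w|\ge4\Lambda-1$. The exponential factor has modulus $e^{-|\operatorname{Im}w|}$, and $|\chi(w)|\le Ce^{|\operatorname{Im}w|/2}|w|^{-4}$. The remaining integrals therefore have norm at most $Ce^{\Lambda-2\Lambda}$, which proves (6).

Integrate the difference in (6) against $z^{-2j-1}dz/(2\pi\mathrm i)$ on the unit circle. The coefficient of $z^{2j}$ in $G$ is $\Omega^{-j}D(\mathbf v)^j/j!$. The coefficient in $\Phi(x-z)$ is the real function $f_j(x)=\Phi^{(2j)}(x)/(2j)!$. Cauchy's estimate gives $|f_j(x)|\le C(1+|x|)^{-5}$ uniformly in $j$. Take $\nu_j$ to be the image of $\Omega^jf_j(x)\,dx$ under $a=x^2/\Omega$. ∎

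**The priors.** The finite difference measure

$$\pi_j=\frac{(j/2)^j}{j!}\sum_{l=0}^j(-1)^{j-l}\binom jl\delta_{-1+2l/j}$$

extracts the coefficient of degree $j$ from any polynomial of degree at most $j$. It has total mass zero and total variation norm $j^j/j!\le e^j$. Define a signed measure on triples $(a,\vartheta,\varphi)$ by

$$\nu=\sum_{j\in\{j_0,2j_0,\dots\}}\gamma^j\,\nu_j\otimes\pi_j\otimes\pi_j.$$

The polynomial $D(\mathbf v(\vartheta,\varphi))^j$ has degree at most $j$ in each variable, and its coefficient of $\vartheta^j\varphi^j$ is $D(\mathbf h)^j$. Lemma 1 and summation of a geometric series give

$$\int(1+\Omega a)\,d|\nu|\le C\xi^{j_0},\qquad\Big\|\int F(a\mathbf v)\,d\nu-\{\bar F-F(\mathbf 0)\}\Big\|_1\le\frac{C\xi^{j_0}}d.\tag{7}$$

Here $\bar F=F(\gamma\mathbf h)$ if $j_0=1$, and $\bar F=\{F(\gamma\mathbf h)+F(-\gamma\mathbf h)\}/2$ if $j_0=2$.

Since $\nu$ has total mass zero, its positive and negative parts $\nu_+,\nu_-$ have the same mass $p_0\le C\xi^{j_0}$. Regard them as measures on null blocks. Draw the $J$ blocks independently from one of

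$$\Pi_0=\frac{\delta_{\mathbf b}+\nu_+}{1+p_0},\qquad\Pi_1=\frac{\text{law of an effect block}+\nu_-}{1+p_0}.$$

Convolution with $F(\mathbf b)$ does not increase the $\ell_1$ norm. By (7), the two mixture laws for the counts in one block are within $C\xi^{j_0}/d$. The laws of all the block counts are therefore within $CJ\xi^{j_0}/d\le Cc_0$.

**Membership of the hypotheses.** Under either prior, the expected number of blocks drawn from $\nu_\pm$ is at most $Cc_0d$. By (7), the amplitudes of these blocks satisfy

$$\mathbb E\sum a\le CJ\xi^{j_0}/\Omega\le C\min(\bar n,c_0d/\Lambda).$$

So with probability at least $1-Cc_0$, there are fewer than $d/2$ such blocks and $\sum a\le\min(\bar n/c_0,d/\Lambda)$. Call this the good event.

On the good event there are at most $d$ strata, and the total intensity lies between $4\bar n$ and $C\bar n/c_0$. The private strata have probability at most $5\sum a/(4\bar n)\le d/(n\Lambda)$. Under $\Pi_0$ we have $\Delta=0$. Under $\Pi_1$ there are at least $J/2$ effect blocks, so (5) gives

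$$\|P_1-P_0\|_1\ge\frac{c_0J\gamma}{C\bar n}\ge c'\min\Big\{1,\frac{\sqrt{d(d+k)}}{n\Lambda}\Big\},$$

where $c'>0$ depends only on $c_0$.

**Reduction to $n$ observations.** Given the block counts, label the common stratum $1$. Give the observed private strata distinct uniformly random labels from $\{2,\dots,d\}$. Pool the observations and select $n$ of them in random order. If either step is impossible, accept the null. The total intensity is at least $4n/c_0$, so by Chebyshev's inequality there are too few observations with probability at most $Cc_0$.

On the good event, this procedure has the same law as labelling all private strata at random before sampling. Given the blocks, the labels and a sufficient total count, it yields $n$ independent observations from the normalised intensities. Any test on $n$ observations thus gives a test between the two mixtures, so its worst-case errors sum to at least $1-Cc_0$. Choose $c_0$ so that this is at least $0.9$. ∎

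### A.2 Proof of Proposition 1

Constants in this proof may depend on $\zeta$. Put $H=e^{4L}$, so that $H\le Cd^{\zeta/25}$.

If $Z$ is Poisson or a sum of independent $[0,1]$-valued variables, the Chernoff bound $P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ gives

$$\mathbb E(1+hZ)^{-j}\le C_j(1+h\,\mathbb EZ)^{-j},\qquad0<h\le1.\tag{8}$$

Define

$$\psi(z)=\frac6z\Big(1-\frac{\sin\sqrt z}{\sqrt z}\Big)=\sum_{j\ge0}\frac{6(-z)^j}{(2j+3)!}.$$

This function is positive and continuous on $[0,\infty)$, and $z\psi(z)\to6$. Hence $\psi(z)\asymp1/(1+z)$. Also $u_L(0)=1$ and $|u_L(j)|\le L^j/j!\le2^{-j}e^{2L}$. For $N\sim\mathrm{Poi}(\lambda)$ it follows that

$$\mathbb Eu_L(N)=e^{-\lambda}\psi(L\lambda),\quad\mathbb Eu_L(N)^2\le He^{-3\lambda/4},\quad\operatorname{Var}u_L(N)\le CH\lambda e^{-\lambda/2}.\tag{9}$$

For $\lambda\le1$ the last bound uses $\operatorname{Var}u_L(N)\le\mathbb E(u_L(N)-1)^2\le4HP(N\ge1)$.

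Put

$$r_y=\sum_i\lambda_{iy}e^{-\lambda_i}\psi(L\lambda_i),\qquad g_y=\sum_i\min(\lambda_{iy},1)e^{-\lambda_i/2},\qquad\rho_y=\sum_iI_i\lambda_{iy}.$$

The $I_i$ are independent with means $e^{-\lambda_i/2}$, and there are at most $2d$ cells. Therefore

$$r_y\le C\sum_i\min(\lambda_{iy},1/L)e^{-\lambda_i}\le Cg_y,\qquad\sum_yr_y\le\frac{Cd}L,\qquad\sum_yg_y\le\sum_y\mathbb E\rho_y\le2\min(d,m).\tag{10}$$

**Lemma 2.** *Let $U$ be as in Section 3.2 and let $\theta=\mathbb EU$. Then*

$$|\theta_y-m\Delta_y|\le Cr_y,\qquad|\theta_y|\le C\mu_y,\qquad\operatorname{Cov}U\preceq\operatorname{diag}(v),$$

*where $v_y=C(\mu_y+Hg_y)$. Moreover $\mathbb E\|\hat r-r\|_1\le C\sqrt{kHd}$.*

*Proof.* For $N\sim\mathrm{Poi}(\lambda)$ and $f(0)=0$ we have $\mathbb E[f(N+1)/(N+1)]=\mathbb Ef(N)/\lambda$. Hence

$$\mathbb E\hat w_i=w_i-\beta_i\frac{\lambda_{i'}}{\lambda_i}e^{-\lambda_i}\psi(L\lambda_i),$$

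and the first two claims follow from (2).

If $\beta_i=0$ then $\hat w_i$ is constant. Otherwise $\lambda_{i'}\le C\lambda_i$. The Poisson Poincaré inequality $\operatorname{Var}f(N)\le\lambda\mathbb E\{f(N+1)-f(N)\}^2$ and (8) give

$$\operatorname{Var}\frac{N_{i'}}{N_i+1}\le\lambda_{i'}\mathbb E(N_i+1)^{-2}+\lambda_{i'}^2\lambda_i\mathbb E(N_i+1)^{-4}\le\frac C{1+\lambda_i}.$$

The part of $\hat w_i$ involving $u_L$ has second moment at most $CH(1+\lambda_i)^2e^{-3\lambda_i/4}$. Thus

$$\mathbb E\hat w_i^2+2\lambda_i\operatorname{Var}\hat w_i\le C+CH(1+\lambda_i)^3e^{-3\lambda_i/4}.$$

The weights are independent across strata. For $f\in\mathbb R^k$, conditioning on them and applying Cauchy–Schwarz gives

$$\operatorname{Var}\langle f,U\rangle\le\sum_{i,y}f_y^2\lambda_{iy}\big(\mathbb E\hat w_i^2+2\lambda_i\operatorname{Var}\hat w_i\big)\le C\sum_yf_y^2(\mu_y+Hg_y).$$

The last step uses $\lambda_{iy}\le(1+\lambda_i)\min(\lambda_{iy},1)$. Finally, (9) gives $\mathbb E\hat r_y=r_y$ and

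$$\operatorname{Var}\hat r_y\le H\sum_ie^{-3\lambda_i/4}(\lambda_{iy}+\lambda_{iy}^2)\le CHg_y.$$

Cauchy–Schwarz and (10) finish the proof. ∎

**Lemma 3.** *Let $U^{(1)},U^{(2)}$ be independent copies of any vector with mean $\theta$ and covariance at most $\operatorname{diag}(v)$. Let the weights $\omega$ and a $\sigma$-field $\mathcal G$ be independent of them. Suppose that, given $\mathcal G$, the $\omega_y$ are independent with means $\bar\omega_y>0$ and variances $z_y$. Put*

$$Q=\sum_y\bar\omega_y\theta_y^2,\qquad W=\Big\{\sum_y(\bar\omega_y^2+z_y)v_y^2\Big\}^{1/2}+\max_y\frac{z_y\theta_y^2}{\bar\omega_y}.$$

*Assume $\mathbb E\sum_y1/\bar\omega_y\le K$ and $\mathbb EW\le\Gamma$. For every $\delta>0$ there are $C_\delta,C'_\delta$ such that:*

- *if $\mathbb EQ\le\Gamma$, then $P(S\ge C_\delta\Gamma)\le\delta$;*
- *if $\|\theta\|_1^2\ge C'_\delta K\Gamma$, then $P(S\le C_\delta\Gamma)\le\delta$.*

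*Proof.* We have $\mathbb E[S\mid\mathcal G]=Q$. Splitting $\omega$ into $\bar\omega$ and $\omega-\bar\omega$ splits $S$ into two conditionally uncorrelated parts. Hence

$$\operatorname{Var}(S\mid\mathcal G)\le\sum_y\bar\omega_y^2v_y^2+2\sum_y\bar\omega_y^2v_y\theta_y^2+\sum_yz_y(v_y+\theta_y^2)^2\le2W^2+2WQ.$$

By Chebyshev's and Markov's inequalities, $|S-Q|\le Q/2+C''_\delta\Gamma$ with probability at least $1-\delta/2$. For the first claim, apply Markov's inequality to $Q$. For the second, apply it to $\sum_y1/\bar\omega_y$ and use $Q\ge\|\theta\|_1^2/\sum_y\bar\omega_y^{-1}$. ∎

By Lemma 2, $|\theta_y|\le Cr_y$ under $H_0$, while $\|\theta\|_1\ge\eta m\varepsilon-Cd/L$ under $H_1$. It therefore suffices to find $K,\Gamma$ as in Lemma 3 which also satisfy $\mathbb E\sum_y\bar\omega_yr_y^2\le C\Gamma$. The test then succeeds whenever

$$m\varepsilon\ge C\big(d/L+\sqrt{K\Gamma}\big).\tag{11}$$

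We will use $\mathbb E\sum_yA_y\le2k$ and the following consequences of (8):

$$\mathbb E(\mu_y/A_y)^j\le C_j\min(\mu_y,\tau)^j,\qquad\text{so that}\qquad\sum_y\mathbb E(\mu_y/A_y)^2\le C\sigma^2,\tag{12}$$

$$\mathbb E(1+hR_y)^{-j}\le\frac{C_j}{(1+hg_y)^j},\quad\mathbb E(1+\rho_y)^{-j}\le\frac{C_j}{(1+g_y)^j},\quad\mathbb E\frac1{1+L\rho_y}\le\frac C{1+Lr_y}.\tag{13}$$

To obtain (13), apply (8) respectively to $\sum_iI_i\mathbb 1\{N_{iy}\ge1\}$, $\sum_iI_i\min(\lambda_{iy},1)$ and $\sum_iI_i\min(L\lambda_{iy},1)$, and use (10).

**Kernels I and II.** Take $\mathcal G$ to contain the weights, so that $z_y=0$. By (12) and (13),

$$\mathbb EW^2\le C\sigma^2+CH^2\sum_y\frac{g_y^2}{(1+sg_y)^2}\le C\Big(\sigma^2+\frac{H^2d}s\Big).$$

Hence $\mathbb EW\le C\{\sigma+d/(sL^2)\}$.

For kernel I we have $\mathbb E\sum_y1/\omega_y\le2k+2sd\le4k$, and

$$\mathbb E\sum_y\omega_yr_y^2\le C\sum_y\frac{r_y^2}{1+sg_y}\le\frac{Cd}{sL}.$$

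Take $K=4k$ and $\Gamma=C\{\sigma+d/(sL)\}$. Since $k/s=\max(d,k)$, (11) gives case (I).

For kernel II, the assumption $k\le d^{1-\zeta}$ and Lemma 2 give $\mathbb E\|\hat r-r\|_1\le Cd/L^2$. Hence $sL\,\mathbb E\|\hat r\|_1\le Ck$, and we may take $K=Ck$. Furthermore,

$$\omega_yr_y^2\le\frac{r_y}{sL}+\frac{r_y|\hat r_y-r_y|}{1+sR_y}.$$

As $\hat r$ and $R$ are independent, (10) and (13) bound the expected sum by $Cd/(sL^2)$. Taking $\Gamma=C\{\sigma+d/(sL^2)\}$ gives case (II).

**Kernel III.** Let $\mathcal G$ be generated by $A$, $I$ and $R$. Given $\mathcal G$, the $\tilde R_y$ are independent Poisson variables with means $\rho_y$. Applying (9) with $L/A_y$ in place of $L$ gives

$$\bar\omega_y\asymp\frac1{A_y+L+LR_y}+\frac{\mathbb 1\{A_y\le L\}e^{-\rho_y}}{A_y+L\rho_y},\qquad z_y\le CH\,\mathbb 1\{A_y\le L\}\frac{\rho_ye^{-\rho_y/2}}{A_y^2}.$$

Use the first term of $\bar\omega_y$ when $A_y>L$ or $\rho_y>1$, and the second otherwise. This shows $1/\bar\omega_y\le C(A_y+L\rho_y+LR_y)$, so we may take $K=C\{k+L\min(d,m)\}$.

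We also have

$$\bar\omega_y\le\frac C{A_y}\qquad\text{and}\qquad\bar\omega_y\le\frac C{L(1+R_y)}+\frac C{1+L\rho_y}.$$

Since $A$ is independent of $(I,R)$, equations (10), (12) and (13) yield

$$\mathbb E\sum_y\bar\omega_yr_y^2\le\frac CL\sum_yr_y\le\frac{Cd}{L^2},\qquad\mathbb E\sum_y\bar\omega_y^2v_y^2\le C(\sigma^2+H^2d),$$

$$\mathbb E\sum_yz_yv_y^2\le CH\sum_y\Big(\tau^2\mathbb E\rho_y+H^2g_y^2\,\mathbb E\frac1{1+\rho_y}\Big)\le CHd(\tau^2+H^2)\le\frac{Cd^2}{L^4}.$$

The last step uses $\tau^2\le d^{1-\zeta}$.

It remains to bound the maximum in $W$. Since $|\theta_y|\le C\mu_y$,

$$\frac{z_y\theta_y^2}{\bar\omega_y}\le CHL\Big(\frac{\mu_y}{A_y}\Big)^2\rho_ye^{-\rho_y/2}(2+R_y).$$

Given $I$, the variable $R_y$ is Poisson with mean $\rho_y$. By (12), the $j$th moment of the right side is therefore at most $C_j(HL\tau^2)^j\,\mathbb E\rho_y$. Bounding the maximum by the $\ell_j$ norm, with $j=\lceil2/\zeta\rceil$, gives

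$$\mathbb E\max_y\frac{z_y\theta_y^2}{\bar\omega_y}\le CHL\tau^2d^{1/j}\le\frac{Cd}{L^2}.$$

So we may take $\Gamma=C(\sigma+d/L^2)$, and (11) gives case (III). ∎

### A.3 Proof of Theorem 1

Take $\varepsilon_0$ no larger than the constant in Theorem 2. That theorem gives $n^*\ge cn_1$. The submodel with one stratum and propensity $1/2$ can be simulated from draws of $P_0$ and $P_1$. So the result of Chan et al. (2014) stated in Section 2.1 gives $n^*\ge cn_0$. This proves all the lower bounds.

For the upper bounds, note that $L\asymp\Lambda$ with constants depending on $\zeta$. Also $k\sigma=\max(k\sqrt m,m\sqrt k)$, so $m\varepsilon\ge C\sqrt{k\sigma}$ holds once $m\ge C'n_0$.

*Part (i).* Apply case (I) of Proposition 1 with $\zeta=1/4$.

*Part (ii).* Take $m=C_\zeta(n_0+n_1)$ with $C_\zeta$ large. If $k\le d^{1-\zeta}$, apply case (II). Suppose instead that $k\ge d^{1+\zeta}$, so that $Ld=O_\zeta(k)$. If $\tau^2\le d^{1-\zeta}$, apply case (III). Otherwise $\tau>1$ and $\sigma=\tau\sqrt k\ge d$. Then $d(d+k)/L\le2k\sigma$, and case (I) applies.

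*Part (iii).* Take $\zeta=1/4$. By (ii) we may assume $d^{3/4}\le k\le d^{5/4}$. By (i) we may assume that $d$ exceeds any given constant depending on $\varepsilon$ and $\eta$.

Let $m=C_1\sqrt{d(d+k)}/L$ with $C_1\ge1$. Then $\tau\le CC_1d^{1/4}$ and $\sigma\le CC_1d^{11/16}$. For large $d$ this gives $\tau^2\le d^{3/4}$ and $\sigma\le d/L^2$. The right side of the condition in case (III) is then at most

$$C\Big(\frac dL+\frac{\sqrt{dk}}L+\sqrt{\frac{md}L}\Big)\le\frac{Cm}{\sqrt{C_1}}.$$

This is at most $m\varepsilon$ when $C_1$ is a large multiple of $\varepsilon^{-2}$. ∎

### A.4 Proof of Theorem 3

**Validity.** Condition on the batch sizes, the training batch, all covariates and treatments, and the pairing. Under the sharp null, the two outcomes in each pair are independent and identically distributed, and different pairs are independent. Hence $S,S_1,\dots,S_B$ are exchangeable, and $P(p\le\alpha)\le\alpha$.

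**Power.** Let $U$ be given by (4). Write $i\in x$ for the two cells of stratum $x$, and put

$$G_x=(N_{x1}+\kappa N_{x0})\mathbb 1\{M_x\ge1\}=\sum_{i\in x}\beta_iN_{i'}\mathbb 1\{N_i\ge1\}.$$

Then $\mathbb EU=\sum_x\mathbb EG_x\,(q_{x1}-q_{x0})$, so by (2),

$$\|\mathbb EU-m\Delta\|_1\le2\sum_i\beta_i\lambda_{i'}e^{-\lambda_i}\le Cd.$$

Let $l_x=\min(\lambda_{x0},\lambda_{x1})$. Equation (2) also gives $\beta_i\lambda_{i'}\le Cl_x$ for $i\in x$. Therefore, with $0/0=0$,

$$\operatorname{Var}G_x\le2\sum_{i\in x}\beta_i\big(\lambda_{i'}+\lambda_{i'}^2e^{-\lambda_i}\big)\le Cl_x,$$

$$\mathbb E\frac{G_x^2}{M_x}\le2\sum_{i\in x}\beta_i\,\mathbb E\Big(N_{i'}+\frac{2N_{i'}^2}{N_i+1}\Big)\le Cl_x.$$

For $f\in\mathbb R^k$, the difference of $f$ across a pair in stratum $x$ has second moment at most $2\sum_yf_y^2\{q_{x0}(y)+q_{x1}(y)\}$. Conditioning on the cell counts gives

$$\operatorname{Var}\langle f,U\rangle\le C\sum_{x,y}f_y^2\,l_x\{q_{x0}(y)+q_{x1}(y)\}\le C\sum_yf_y^2\mu_y.$$

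After random swaps, $U$ has mean zero and satisfies the same covariance bound.

By (12), Lemma 3 applies to $S$ and to each $S_b$ with $K=2k$ and $\Gamma=C\sigma$. Take $\delta=1/\{20(B+1)\}$. If $m\ge C_\alpha(n_0+d/\varepsilon)$, then under $H_1$ we have $S>C_\delta\Gamma>\max_bS_b$ with probability at least $0.95$. On that event $p=1/(B+1)\le\alpha$. Allowing probability $0.01$ for unfilled batches leaves power at least $0.9$.

**Known propensity score.** The weights $w_i$ in (2) are now known and bounded. Using them in place of $\hat w_i$ gives $\mathbb EU=m\Delta$ and $\operatorname{Cov}U\preceq C\operatorname{diag}(\mu)$. Lemma 3 with $\omega_y=1/A_y$, $K=2k$ and $\Gamma=C\sigma$ shows that $m\ge Cn_0$ suffices. ∎
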